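# Strong self-organization with singular stimuli: how thin must the support be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fort and Pagès showed that the Kohonen string can leave its organized states when the stimuli, in the plane, locally have a continuous density. We ask how far this assumption can be weakened. We consider the nearest neighbour algorithm with any constant gain in $(0,1)$ and an atomless, compactly supported stimuli law on $\mathbb R^d$, $d\ge2$. We prove that a string of at least $d+362$ units almost surely leaves the organized states infinitely often, from any distinct initial weights, unless the support is covered by countably many hyperplanes and Lipschitz arcs. The same holds for a large 8 neighbour grid unless the support is covered by countably many hyperplanes. For such strings, an example shows that $d-1$ is exactly the largest Hausdorff dimension of a support allowing an absorbing set of organized states.

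## Introduction

With scalar stimuli having a density, the weights of a Kohonen string become monotone and remain so [1, 3]. Fort and Pagès [6] took this as the model for *strong self-organization*, which asks for a set of organized states that is

- absorbing,
- reached almost surely in finite time from every starting state.

They called a state organized when adjacent units have touching Voronoï cells. They proved that the organized states of a planar string with $n\ge6$ units are not absorbing, and simulated the same phenomenon for the 8 neighbour grid. The survey [4] reports exits with positive probability in both cases; see also [7, 8]. In the other direction, ordered grid states are entered with positive probability for positive neighbourhood functions and stimuli with a density [4, 5]. Ergodicity is studied in [2] without neighbours and in [9] with neighbours.

The argument of [6] places stimuli at freely chosen points of a square, and so needs a support with interior points. This leaves out data lying on a fractal or on a curved submanifold. To our knowledge, it was not known whether such data, intermediate between a segment and a square, could restore strong self-organization.

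We show that they cannot, unless they are very thin. Let the gain be constant and let the stimuli law $\mu$ be atomless and compactly supported in $\mathbb R^d$, $d\ge2$. In each of the following cases *no* nonempty set of organized states is absorbing, and the exit time has an exponential tail, uniformly in the starting state:

- the string has $n\ge d+362$ units, and $\operatorname{supp}\mu$ is not covered by countably many hyperplanes and Lipschitz arcs (Theorem 1);
- the grid has sides $n_1,n_2$ with $\lfloor n_1/20\rfloor\lfloor n_2/20\rfloor\ge 3d+4$, and $\operatorname{supp}\mu$ is not covered by countably many hyperplanes (Theorem 2).

In the plane, then, long strings fail as soon as the support has dimension greater than 1, while they succeed on a segment. In any dimension, among laws charging no hyperplane, only those carried by countably many Lipschitz arcs can strongly self-organize a long string, and none can do so for a large grid. Section 5 gives examples marking the limits of these results. The numerical constants are not optimized.

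Two ideas come from [6]: it is enough to find one deterministic sequence of stimuli, and a repeated stimulus acts as a homothety, which keeps the directions of the mediatrices. The difficulty here is that the stimuli must be taken in a prescribed set, which may be totally disconnected.

## 1 About organized states and thin sets

### 1.1 The organized states

The unit set $\mathbf I$ is the *string* $\{1,\dots,n\}$ or the *grid* $\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. Unless otherwise stated, distances between units are taken in the sup norm. The neighbourhood $\mathcal N(i)$ consists of the units at distance at most 1 from $i$. Two units are *adjacent* if their Euclidean distance is 1.

Let $\Omega\subset\mathbb R^d$ be compact and convex. A *state* is a family $x\in\Omega^{\mathbf I}$ of pairwise distinct weights, and $\Sigma$ is the set of states.

**Definition 1** *Two units are Voronoï neighbours in the state $x$ if their closed Voronoï cells in $\mathbb R^d$ meet. The state is organized if adjacent units are always Voronoï neighbours. The set of organized states is denoted by $\mathcal O$.*

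For the string this is the definition of [6]. For the grid it is that definition taken in the canonical basis, as in [4]. It includes the states organized for any $\ell^p$ norm.

### 1.2 The thin sets

**Definition 2** *A subset of $\mathbb R^d$ is flat if it is covered by countably many affine hyperplanes. It is thin if it is covered by countably many affine hyperplanes and Lipschitz images of $[0,1]$. A piece of a set $K$ is a nonempty relatively open subset of $K$.*

**Proposition 1** *A compact set $F$ which is not flat (resp. not thin) contains a nonempty compact set $K$ with no flat (resp. thin) piece.*

**Proof:** Remove from $F$ all its flat (resp. thin) pieces. Their union is a countable union of such pieces, so it is flat (resp. thin). The remainder $K$ is therefore nonempty and compact. A flat (resp. thin) piece of $K$ would be contained in a piece of $F$ of the same kind, which has been removed. □

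## 2 The Kohonen algorithm

Fix $\varepsilon\in(0,1)$ and i.i.d. stimuli $\omega^t$ with an atomless law $\mu$ on $\Omega$. The winner $i$ at time $t+1$ is the unit whose weight is nearest to $\omega^{t+1}$, ties being settled by any fixed measurable rule. Then

$$X_j(t+1)=\begin{cases}(1-\varepsilon)X_j(t)+\varepsilon\,\omega^{t+1}& \text{if } j\in\mathcal N(i),\\ X_j(t)&\text{otherwise.}\end{cases}$$

As $\mu$ is atomless, the chain almost surely stays in $\Sigma$.

**Definition 3** *The algorithm is uniformly disorganizing if there are $T\ge1$ and $c>0$ such that*
$$\mathbb P_x\big(X(t)\notin\mathcal O\text{ for some }t\le T\big)\ge c\qquad\text{for every }x\in\Sigma .$$

By the Markov property, the exit time $\tau$ from $\mathcal O$ then satisfies $\mathbb P_x(\tau>kT)\le(1-c)^k$. Almost surely, the disorganized times have lower density at least $c/(T+1)$. In particular no nonempty subset of $\mathcal O$ is absorbing.

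In the rest of this section, $K\subset\operatorname{supp}\mu$ is a nonempty compact set with no flat piece.

### 2.1 The generalized states

We allow weights to merge while remembering their mediatrices. For $x\in\Sigma$ and $j\ne k$, set $u_{jk}=(x_j-x_k)/|x_j-x_k|$, and identify $x$ with $(x,u)$. The closure $\overline\Sigma$ of $\Sigma$ in these coordinates is compact, and its elements $\xi=(x,u)$ are the *generalized states*. This is Kontsevich's compactification of the configuration space; see [10]. Set

$$C_i(\xi)=\Big\{z\in\mathbb R^d:\ u_{ik}\cdot\Big(z-\frac{x_i+x_k}2\Big)>0\ \text{ for all }k\ne i\Big\}.$$

If $z\in C_i(\xi)$, then $x_i$ is a nearest weight to $z$. Approximating $\xi$ by states shows that these open cells cover the complement of finitely many hyperplanes.

We say that the unit $i$ *holds* an open set $U$ if $C_i(\xi)\cap K\cap U\neq\emptyset$. Every open set meeting $K$ is held by some unit.

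Write $\xi\rightsquigarrow\xi'$ if, for every neighbourhood $G'$ of $\xi'$, there are a neighbourhood $G$ of $\xi$, a time $t$ and $c>0$ such that $\mathbb P_x(X(t)\in G')\ge c$ for all $x\in G\cap\Sigma$. This relation is transitive, and $\{\xi':\xi\rightsquigarrow\xi'\}$ is closed. Call $\xi'$ *bad* if one of its neighbourhoods contains no organized state. Covering $\overline\Sigma$ by finitely many sets $G$ gives the following lemma.

**Lemma 1** *If for every $\xi\in\overline\Sigma$ there is a bad $\xi'$ with $\xi\rightsquigarrow\xi'$, then the algorithm is uniformly disorganizing.*

### 2.2 The two moves

Suppose that $i$ holds $U$. Choose $p\in C_i(\xi)\cap K\cap U$, different from all the weights, such that
$$p+(1-\varepsilon)^\nu(x_j-p)\ne x_k\qquad\text{for all }\nu\ge1,\ j\in\mathcal N(i),\ k\notin\mathcal N(i).$$
Only countably many points are excluded, so $p$ may also be chosen outside any given flat set.

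For $1\le\nu\le\infty$, define $\xi^\nu$ by replacing $x_j$ with $p+(1-\varepsilon)^\nu(x_j-p)$ for $j\in\mathcal N(i)$. The direction $u_{jk}$ is kept if $j,k$ are both inside or both outside $\mathcal N(i)$. Otherwise it is determined by the two new weights, which are distinct.

**Lemma 2** *We have $\xi^\nu\in\overline\Sigma$ and $\xi\rightsquigarrow\xi^\nu$ for $1\le\nu\le\infty$.*

**Proof:** For a state near $\xi$ and a stimulus near $p$, the only winner is $i$, and the updated state is near $\xi^1$. As $p\in\operatorname{supp}\mu$, this gives $\xi\rightsquigarrow\xi^1$.

Next, $p\in C_i(\xi^1)$. Indeed, for $k\in\mathcal N(i)$ the defining expression has been multiplied by $1-\varepsilon$, and for $k\notin\mathcal N(i)$ we have $|p-x_i^1|<|p-x_i|\le|p-x_k|$. Induction gives all finite $\nu$, and $\xi^\nu$ converges to $\xi^\infty$. □

The move to $\xi^1$ is a *pull* towards $U$, and the move to $\xi^\infty$ is a *collapse* into $U$. Both have *winner* $i$ and *displace* the units of $\mathcal N(i)$.

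**Definition 4** *The unit $j$ is moored in $U$ if $x_j\in K\cap U$ and all the units with the same weight are within distance 2 of $j$.*

Three facts will be used constantly.

- A collapse into $U$ moors in $U$ all the units it displaces.
- A moored unit stays moored as long as it is not displaced.
- If $j$ is moored in $U$, some unit within distance 2 of $j$ holds $U$. Indeed, a small ball around $x_j$ can only be held by a unit with weight $x_j$.

**Lemma 3** *(Peeling lemma) Suppose that $i$ holds $U$. After a suitable collapse into $U$ with winner $i$, set $Z=\mathcal N(i)$. The following operation can be repeated until $Z$ is empty: find a unit $j\in Z$ which holds $U$, collapse into $U$ with winner $j$, and replace $Z$ by $Z\setminus\mathcal N(j)$. Whenever $|Z|\ge2$, one may require $j$ to differ from one prescribed unit of $Z$.*

**Proof:** The local maxima on $K$ of a nonzero linear form make up a flat set, since each set of a countable base contributes at most one value of the form. So we can collapse onto a point $p$ which is not a local maximum on $K$ of any form $z\mapsto u_{k'k}\cdot z$ with $k\neq k'$ in $\mathcal N(i)$.

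At each stage, $Z$ is the set of units with weight $p$, and their mutual directions are the initial ones. A small ball $B\subset U$ around $p$ can only be held by units of $Z$. If $k\ne k'$ are in $Z$, the open set $B\cap\{z:u_{k'k}\cdot(z-p)>0\}$ meets $K$ and misses the cell of $k$. It is therefore held by a unit of $Z\setminus\{k\}$. □

Finally, for $v_0,\dots,v_d\in K$ and $\delta>0$, we shall write
$$h_k(z)=(1-\varepsilon)z+\varepsilon v_k,\qquad U_k=B(v_k,\delta)\quad\text{(open ball)}.$$
If a weight within $\delta$ of $z$ is displaced by a pull towards $U_k$, it ends within $\delta$ of $h_k(z)$.

## 3 A result on the Kohonen string

**Theorem 1** *Let $d\ge2$, $n\ge d+362$ and $\varepsilon\in(0,1)$. If $\mu$ is atomless and $\operatorname{supp}\mu$ is not thin, the Kohonen string is uniformly disorganizing.*

**Proof of the theorem:** By Proposition 1, fix $K\subset\operatorname{supp}\mu$ with no thin piece. We shall bring unit $n$ between units 1 and 2, at an interior point of the convex hull of the weights.

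**Step 1:** We first move intervals of units without disturbing the others.

Suppose that $i<n$ holds $U$, and apply Lemma 3 with first choice $j\ne i$. Either $j=i+1$, or $j=i-1$ and one more collapse leaves $Z=\{i+1\}$. In both cases we reach a generalized state where $i+1$ holds $U$.

By iterating, we can *walk* from $i$ to any $j>i$, so that $j$ holds $U$. The walk moors $[i,j]$ in $U$ and displaces only units of $[i-2,j]$. Walks to the left are symmetric.

**Lemma 4** *(Filling lemma) Let $J=[\alpha,\beta]$ have at least 9 units. Suppose that a unit of $[\alpha+2,\beta-2]$ holds $U$, as is the case if a unit of $[\alpha+4,\beta-4]$ is moored in $U$. By collapses into $U$ displacing only units of $J$, one can moor all of $J$ in $U$ and make a prescribed end of $J$ hold $U$.*

**Proof:** Walk to $\alpha+2$, then to $\beta$. Now $\beta-4$ is moored in $U$, so a unit of $[\beta-6,\beta-2]$ holds $U$. Walk from it to $\alpha$. The other end is treated symmetrically. □

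We call this *filling $J$ into $U$*.

**Step 2:** This is the only step which uses the Lipschitz arcs.

**Lemma 5** *Let $B$ and $V$ be open sets meeting $K$. There are four disjoint open subsets of $B$, each meeting $K$, with the following property. However they are ordered, one can find three of them, $A,A',A''$ in that order, and a point $r\in K\cap V$ strictly closer to every point of $A'$ than to every point of $A\cup A''$.*

**Proof:** A piece of $K$ lies in at most one sphere, because the intersection of two distinct spheres is flat. Using a countable base, we see that only countably many spheres contain a piece. Choose $r_0\in K\cap V$ which is not the centre of one of them. Complete it to affinely independent points $r_0,\dots,r_d\in K\cap V$, and set $f_k(z)=|z-r_k|^2$.

For a pair $z,z'$ write $\Delta f=f(z)-f(z')$. Call the pair *$k$-concordant* if $\Delta f_0\,\Delta f_k>0$, and *$k$-discordant* if $\Delta f_0\,\Delta f_k<0$. We claim that there are $k\ge1$ and a piece $P\subset B$ all of whose pieces contain pairs of both kinds.

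Otherwise, shrinking $d$ times, we obtain a piece $P$ and signs $s_0=1,s_1,\dots,s_d$ such that $s_k\,\Delta f_0\,\Delta f_k\ge0$ on $P\times P$. The function $\varphi=\sum_k s_kf_k$ then satisfies
$$|\Delta\varphi|=\sum_k|\Delta f_k|$$
whenever $\Delta f_0\ne0$. Such pairs are dense in $P\times P$ by the choice of $r_0$, so the identity holds for all pairs. Since
$$\Delta f_k-\Delta f_0=-2(z-z')\cdot(r_k-r_0),$$
we get $|\Delta\varphi|\ge\gamma|z-z'|$ for some $\gamma>0$. Thus $P$ is a Lipschitz image of the bounded set $\varphi(P)\subset\mathbb R$, and lies in a Lipschitz arc. This is impossible, and the claim follows.

Take a concordant pair in $P$, and let $z$ be its point with the larger values of $f_0$ and $f_k$. Take a discordant pair very near the other point, and replace one of its members by a much closer discordant pair. We obtain three pairwise discordant points, at which both $f_0$ and $f_k$ are smaller than at $z$.

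In any ordering of these four points, two of the three lie on the same side of $z$. Call them $a,a'$, with $a'$ between $a$ and $z$. For one of $f=f_0$, $f=f_k$ we have $f(a')<f(a)$, and also $f(a')<f(z)$. The inequalities are strict, so small balls around the four points have the required property. □

**Step 3:** An interval of units can now reach a new place through one of its inner units. This matters because a win by an end unit would displace a unit outside the interval.

**Lemma 6** *(Jump lemma) Let $J$ be an interval of at least 361 units, all moored in $U$, and let $V$ be an open set meeting $K$. Assume that*
$$|z-w|<|z-x_j|\qquad\text{for all }z\in V,\ w\in U,\ j\notin J.\tag{1}$$
*By collapses into $U$ displacing only units of $J$, one can make a unit of $J$, at distance at least 9 from both ends, hold $V$.*

**Proof:** Choose $m$ with $[m-180,m+180]\subset J$. Let $B\subset U$ be a ball centred at $x_m$, so small that every weight different from $x_m$ is at distance greater than $\operatorname{diam}B$ from $B$. We only collapse into $B$, so the weight of $m$ stays in $B$. Hence a unit holding a subset of $B$ either belongs to $[m-2,m+2]$ or has already been displaced.

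Let $A_1,\dots,A_4$ be given by Lemma 5. For $k=1,\dots,4$, take a unit holding $A_k$, and fill into $A_k$ the interval of $3^{6-k}$ units centred at that unit. All the displaced units are within $2+121+40+13+4=180$ of $m$.

Removing at most $L$ consecutive units from an interval of $3L$ units leaves at least $L$ consecutive ones. So after stage $k$, each of $A_1,\dots,A_k$ has an interval of $3^{6-k}$ units moored in it. We end with four disjoint intervals of 9 units.

Apply Lemma 5 to their order along the string. It gives $r\in K\cap V$ and intervals $J_1<J_2<J_3$ moored in $A,A',A''$ respectively. Fill into $A$ the part of $J$ to the left of $J_2$, and into $A''$ the part to the right of $J_2$. By Lemma 5 and (1), $r$ is now strictly closer to the weights of $J_2$ than to all the other weights. A small ball around $r$ is therefore held by a unit of $J_2$. □

Following Lemma 6 by Lemma 4, we can *transfer* $J$ from $U$ to $V$ whenever (1) holds, without displacing any other unit.

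**Step 4:** We fix the target configuration. Take $v_0\ne v_1$ in $K$, and set
$$\lambda=(1-\varepsilon)^d,\qquad\rho=\lambda^2|v_0-v_1|/10.$$
Choose successively $v_2,\dots,v_d\in K\cap B(v_1,\rho)$ so that $v_0,\dots,v_d$ are affinely independent, and so that $v_{k+1}$ is strictly closer to $v_k$ than to $v_1,\dots,v_{k-1}$.

The map $H=h_d\circ\dots\circ h_1$ is a homothety of ratio $\lambda$. Its centre is a convex combination of $v_1,\dots,v_d$ with positive coefficients. Hence $H(v_0)$ lies strictly between $v_0$ and $H^2(v_0)$, and it is interior to the simplex $\operatorname{conv}(v_0,\dots,v_d)$.

There is $\delta_0>0$ such that units 1 and 2 are not Voronoï neighbours in any state where
$$x_1,\ x_2,\ x_n,\ x_3,\dots,x_{d+2}\quad\text{are within }\delta_0\text{ of}\quad v_0,\ H^2(v_0),\ H(v_0),\ v_1,\dots,v_d\tag{2}$$
respectively. If not, there would be states in which these weights converge to their targets, and points $z_m$ common to the closed cells of 1 and 2. Passing to a subsequence, there are two cases.

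- If $z_m\to z$, then $|z-v_0|=|z-H^2(v_0)|\le|z-H(v_0)|$. This contradicts the strict convexity of balls.
- If $|z_m|\to\infty$ and $z_m/|z_m|\to w$, then $w\cdot(v_k-v_0)\le0$ for all $k$, and $w\cdot(H^2(v_0)-v_0)=0$. So $H(v_0)$ lies on a supporting hyperplane of the simplex, which is impossible.

Fix $\delta<\min(\delta_0,\rho)$ so small that every point of $U_{k+1}$ is closer to every point of $U_k$ than to every point of $U_1\cup\dots\cup U_{k-1}$, for $1\le k<d$.

**Step 5:** We reach (2) from an arbitrary generalized state.

Some unit holds $U_0$. Walk to the middle of the string and fill $\mathbf I$ into $U_0$. Apply Lemma 6 to the whole string with $V=U_1$; condition (1) is then void. Fill $J=[3,n-1]$ into $U_1$. Units $1$, $2$ and $n$ remain in $U_0$.

From now on, each of these three units will undergo at most $2d$ pulls, all towards points of $B(v_1,2\rho)$. Its weight therefore has the form $\lambda'z_0+(1-\lambda')w$, with $z_0\in U_0$, $w\in B(v_1,2\rho)$ and $\lambda'\ge\lambda^2$. Its distance to $v_1$ is at least
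$$\lambda'\big(|v_0-v_1|-\rho\big)-2\rho(1-\lambda')\ge8\rho .$$
Since $U_1,\dots,U_d\subset B(v_1,2\rho)$, condition (1) holds for these three units whenever $U$ and $V$ are among $U_1,\dots,U_d$. So $J$ can be transferred freely between these balls.

While $J$ is moored in $U_k$, we can pull unit 2 once towards $U_k$ without displacing $1$ or $n$. To do so, make 3 hold $U_k$ by Lemma 4, pull with winner 3, and fill $J$ into $U_k$ again. Using the end $n-1$, we can likewise pull unit $n$ once without displacing 1 or 2.

Transfer $J$ successively to $U_1,\dots,U_d$, pulling both 2 and $n$ once at each stop. Make a second round, pulling only 2. Now $x_1,x_2,x_n$ are within $\delta$ of $v_0,H^2(v_0),H(v_0)$.

It remains to leave one unit in each of $U_1,\dots,U_d$. Transfer $J$ to $U_1$. Suppose, for some $1\le k<d$, that $[k+2,n-1]$ is moored in $U_k$ and that units $3,\dots,k+1$ lie in $U_1,\dots,U_{k-1}$ respectively. This interval has at least $n-d-1\ge361$ units, and (1) holds for $V=U_{k+1}$ by the choice of $\delta$. Apply Lemma 6, then fill only $[k+3,n-1]$ into $U_{k+1}$. Unit $k+2$ stays in $U_k$.

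By induction we reach (2) with precision $\delta<\delta_0$. This generalized state is bad, and Lemma 1 completes the proof. □

## 4 A result on the 8 neighbour grid

In a grid, the units holding different places can pass around each other. This makes Lemma 5 unnecessary, so the result also covers stimuli on curved arcs.

**Theorem 2** *Let $d\ge2$, $\lfloor n_1/20\rfloor\lfloor n_2/20\rfloor\ge3d+4$ and $\varepsilon\in(0,1)$. If $\mu$ is atomless and $\operatorname{supp}\mu$ is not flat, the 8 neighbour grid is uniformly disorganizing.*

**Proof of the theorem:** Fix $K\subset\operatorname{supp}\mu$ with no flat piece. A unit is *inner* if it is not on the border of the grid.

**Step 1:** We can no longer choose the next winner, but we can steer it.

**Lemma 7** *Let $i$ hold $U$, and let $g\notin\mathcal N(i)$ be an inner unit. By collapses into $U$ with winners in $\mathcal N(i)\setminus\mathcal N(g)$, one can make some unit hold $U$ which is strictly closer to $g$ than $i$ is, in Euclidean distance.*

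**Proof:** Apply Lemma 3 with first choice $j\ne i$, and stop as soon as the unit $j$ found is closer to $g$ than $i$ is. Every unit of $\mathcal N(g)$ is closer, so none of them is used as a winner. It remains to see that we do stop.

By symmetry, take $i=(0,0)$ and $g=(g_1,g_2)$ with $0\le g_1\le g_2$ and $g_2\ge2$.

If $g_1\ge1$, the units $(1,0),(0,1),(1,1)$ belong to the grid and are closer to $g$. Once $i$ is excluded, these are the only choices of $j$ which remove $(1,1)$ from $Z$. So one of them must occur.

If $g_1=0$, the units $(-1,1),(0,1),(1,1)$ belong to the grid, because $g$ is inner, and they are closer to $g$. If the first $j$ is not one of them, we may assume by reflection that it is $(0,-1)$, $(1,-1)$ or $(1,0)$.

- In the first two cases, $(0,0)$ and $(1,0)$ leave $Z$ while $(1,1)$ stays. It can then be removed only by $(0,1)$ or $(1,1)$.
- In the last case, $Z$ becomes the column of abscissa $-1$. Require the next $j$ to differ from $(-1,0)$. Either it is $(-1,1)$, or it is $(-1,-1)$ and leaves $Z=\{(-1,1)\}$. □

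By iterating, we *approach* $g$: we make a unit of $\mathcal N(g)$ hold $U$, without displacing $g$. If the initial Euclidean distance to $g$ is $\ell$, all the displaced units are within distance $\lfloor\ell\rfloor+2$ of $g$.

**Step 2:** Call *stations* the units $(20\alpha-10,20\beta-10)$ with $1\le\alpha\le\lfloor n_1/20\rfloor$ and $1\le\beta\le\lfloor n_2/20\rfloor$.

**Lemma 8** *Let $i$ hold $U$, and let $s$ be a station. By collapses into $U$, one can make a unit of $\mathcal N(s)$ hold $U$ without displacing any station at distance at least 10 from $i$. At most one station is closer than this to $i$.*

**Proof:** The last assertion holds because stations are at least 20 apart. Remove from the inner units the $9\times9$ squares centred at the stations to be protected. These squares are separated from each other and from the border by corridors, so the remainder is connected.

It contains an inner unit of $\mathcal N(i)$, and it contains $s+(0,5)$. Join these by a path of adjacent units in the remainder, and approach the units of the path in turn. Each approach starts at Euclidean distance at most $\sqrt5$, so it displaces only units within 4 of the path.

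Finally approach $s$, starting at Euclidean distance at most $\sqrt{37}$. This displaces only units within 8 of $s$, and does not displace $s$. □

One more move, with the winner found in $\mathcal N(s)$, moors $s$ in $U$ or pulls $s$ towards $U$. It displaces no other station.

**Step 3:** Let $v_0,\dots,v_d\in K$ be affinely independent, and let $\delta$ be small enough for the balls $U_k$ to be disjoint. We show that, from any generalized state, $2d+3$ stations can be placed within $\delta$ of arbitrarily prescribed points of the form
$$h_{k_r}\circ\dots\circ h_{k_1}(v_{k_0}).\tag{3}$$

We first moor two stations in each $U_k$, by induction on $k$. Some unit holds $U_k$, and we use it to moor a new station in $U_k$. This displaces at most one of the stations moored earlier.

If it does, the other station of the same pair is still moored in its ball, and a unit within 2 of it holds that ball. Starting from this unit, we moor the lost station again. The only other station which may be displaced is the starting one, and it remains moored in its own ball. In the same way, the first station of $U_k$ provides the second.

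Keep one station moored in each $U_k$, and call it the *base* of $U_k$. At least $2d+3$ stations remain. Starting from the base of $U_k$, Lemma 8 lets us moor any one of them in $U_k$, or pull it once towards $U_k$. The bases remain moored, and the other stations are not displaced. Mooring in $U_{k_0}$ and then pulling towards $U_{k_1},\dots,U_{k_r}$ realizes (3).

**Step 4:** We confine the cell of one station at two successive positions.

The point $y=h_d\circ\dots\circ h_1(v_0)$ is interior to $\operatorname{conv}(v_0,\dots,v_d)$. Its Voronoï cell among $y,v_0,\dots,v_d$ is therefore bounded, uniformly under small perturbations. So there are $R,\eta>0$ with the following property: in any configuration containing a point $y'$ within $\eta$ of $y$ and a point within $\eta$ of each $v_k$, all the Voronoï neighbours of $y'$ are within $R$ of $y'$.

Set $S=h_0^\nu$, $S'=h_1\circ S$ and $\lambda=(1-\varepsilon)^\nu$. As $\nu\to\infty$,
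$$|S'(y)-S(y)|=\varepsilon|v_1-S(y)|\longrightarrow\varepsilon|v_1-v_0|.$$
Fix $\nu$ so that this distance exceeds $3R\lambda$. Then take $\delta<\min\big(\eta(1-\varepsilon)\lambda,\ R\lambda/4\big)$, with the $U_k$ disjoint.

By Step 3, place $2d+2$ stations within $\delta$ of the points $S(v_k)$ and $S'(v_k)$, $0\le k\le d$. Place another station $b$ within $\delta$ of $S(y)$. Starting from the base of $U_1$, make a unit $m\in\mathcal N(b)$ hold $U_1$, and call this generalized state $\xi'$. Let $\xi''$ be the result of a pull towards $U_1$ with winner $m$. In $\xi''$, the weight of $b$ is within $\delta$ of $S'(y)$.

We have $m\ne b$. Indeed, $U_1$ contains the weight of its base, so $|x_m-v_1|<3\delta$ in $\xi'$, whereas $|x_b-v_1|>3R\lambda-\delta>3\delta$. Hence some unit $a$ adjacent to $b$ lies outside $\mathcal N(m)$, and has the same weight in $\xi'$ and $\xi''$.

The two weights of $b$ are more than $2R\lambda$ apart. So in one of $\xi',\xi''$ we have $|x_a-x_b|>R\lambda$. On the other hand, by scaling, in every state close to $\xi'$ or $\xi''$ all the Voronoï neighbours of $b$ are within $R\lambda$ of $x_b$. Thus one of $\xi',\xi''$ is bad, and Lemma 1 completes the proof. □

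## 5 Some consequences and examples

**Corollary 1** *Let $d\ge2$ and $\varepsilon\in(0,1)$, and assume that $\mu$ charges no hyperplane.*

*(a) If a string with $n\ge d+362$ units has a nonempty absorbing set of organized states, then $\mu$ is carried by countably many Lipschitz arcs.*

*(b) A grid of the size required in Theorem 2 has no such set.*

**Proof:** Such a law is atomless and gives mass zero to every flat set. Apply Theorems 1 and 2. □

For instance, both networks fail for the area measure on a sphere of $\mathbb R^3$. An $80\times60$ grid fails for the uniform law on a circle of the plane.

**Stimuli on a segment.** Let $\Omega$ be a segment of the plane and $\mu$ the uniform law on it. The monotone states of the string are organized. By [3] they form an absorbing set, which is reached almost surely. So Theorem 1 cannot be extended to all supports of dimension 1, even if only the failure of strong self-organization is claimed.

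**Stimuli on a hyperplane.** Let $e$ be a unit vector, let $\mu$ be uniform on the unit ball $D$ of $e^\perp$, and let $\Omega$ be a large ball. Consider the states of the string given by
$$x_1=w+\theta e,\qquad x_2=w+2\theta e,\qquad x_j=je\ \ (j\ge3),\qquad w\in D,\ \ 0<\theta\le\tfrac12 .$$
Unit 1 always wins, so these states form an absorbing set. Any two of the vectors $x_{j+1}-x_j$ have a positive inner product. Hence the ball with diameter $[x_j,x_{j+1}]$ contains no other weight, and these states are organized.

Since thin sets have Hausdorff dimension at most $d-1$, this example and Theorem 1 give the exact threshold.

**Corollary 2** *Let $d\ge2$, $n\ge d+362$ and $\varepsilon\in(0,1)$. Among atomless, compactly supported laws for which the string has a nonempty absorbing set of organized states (for some $\Omega$), the largest Hausdorff dimension of the support is exactly $d-1$.*

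**Stimuli in codimension five.** The exception for hyperplanes is needed for the grid too, at least in high dimension, and the absorbing set may have interior points. Let $\mu$ be carried by a linear subspace $E$ of codimension 5, for instance by a square in $\mathbb R^7$, and let $0$ be interior to $\Omega$. Let $z_j$ be the component of $x_j$ in $E^\perp$.

Consider the states such that, for every pair $j\ne k$, some $w\in E^\perp$ is orthogonal to $z_j$ and $z_k$ and has a positive product with every other $z_l$. Each update multiplies each $z_l$ by a positive number, so this set is absorbing. For large $M$, the point $(x_j+x_k)/2-Mw$ belongs to the closed cells of both $j$ and $k$. So these states are organized, for the string and for the grid.

To see that the set has interior points, use the classical moment curve. Take $z_j$ to be a small positive multiple of $(1,t_j,\dots,t_j^4)$, with distinct $t_j$. The coefficients of $(t-t_j)^2(t-t_k)^2$ give $w$. Since $z_j$ and $z_k$ are linearly independent, the condition survives small perturbations.

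**Small strings.** Suppose that $\mu$ charges no hyperplane and $n\le d+1$. Affinely independent states are organized, since a circumcentre belongs to all the closed cells. They also form an absorbing set. Indeed, for a given winner $i$, the minors expressing the independence of the updated weights are affine in the stimulus, and do not all vanish when the stimulus is $x_i$. So the bound $d+362$ in Theorem 1 is optimal up to an additive constant.

We have not determined which laws carried by curved arcs strongly self-organize the string. Nor do our results address weak self-organization.
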